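\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
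\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Destabilization by steady boundary control]{Destabilization of homogeneous states of the planar Cahn--Hilliard--Navier--Stokes equations by steady boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Cahn--Hilliard--Navier--Stokes system in a smooth bounded planar domain. The velocity is controlled on an open part of the boundary, and the concentration and chemical potential satisfy homogeneous Neumann conditions everywhere, including where fluid enters. We ask whether steady blowing and suction can destabilize a constant concentration $c$ at which the potential satisfies $a=F''(c)\ge0$. We show that it can, from any boundary arc and for any positive viscosity, and we determine up to constant factors the speed required. The linearized concentration equation is stable for every steady flow whose maximal speed $U$ is at most $\kappa_0(1+a)^{3/2}$. For $U\ge\kappa_2(1+a)^{3/2}$, the largest growth rate produced by steady Navier--Stokes flows of speed at most $U$ is comparable to $U^{4/3}$. For $F\in C^4$, the unstable states we construct are nonlinearly unstable, and no boundary feedback on the velocity makes them Lyapunov stable.
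\end{abstract}

\maketitle

\section{Introduction}

Blowing and suction are among the most practical ways of acting on a fluid. When the fluid is a binary mixture, they also exchange material with the exterior, and one would like to know whether this exchange can upset a state that is thermodynamically stable. We study this question for the Cahn--Hilliard--Navier--Stokes (CHNS) system. In all that follows, $\Omega\subset\R^2$ is a bounded connected domain with $C^\infty$ boundary $\Gamma$ and outer normal $\bn$, and $\Gamma'$ is a nonempty open subset of $\Gamma$.

We work with the controlled system of Bag, Biswas and Dharmatti \cite{BBD}:
\begin{equation}\label{chns}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=-\Delta\varphi+F'(\varphi) &&\text{in }\Omega,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi,\qquad \dv\bu=0 &&\text{in }\Omega,\\
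\partial_\bn\varphi=\partial_\bn\mu&=0,\qquad \bu=\bh &&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
The unknowns are the velocity $\bu$, the pressure $\pi$, the concentration $\varphi$ and the chemical potential $\mu$. The viscosity $\nu>0$ is constant, and the model potential is $F(s)=(s^2-1)^2$. The control $\bh$ is supported in $\Gamma'$ and has zero total flux.

A distinctive feature of \eqref{chns} is that fluid may cross $\Gamma'$ although the composition of the incoming fluid is not prescribed. Mass is then not conserved, since $\frac{d}{dt}\int_\Omega\varphi=-\int_\Gamma\varphi\,\bh\cdot\bn$. On the other hand, $(\hu,c)$ is a steady state for every constant $c$ and every steady Navier--Stokes flow $\hu$ with trace $\bh$. If $F''(c)\ge0$ and $\bh\cdot\bn=0$, the linearized concentration equation is stable however fast the flow is. If the fourth-order term were absent, the maximum principle would exclude growth for through-flows as well. We shall see that the two effects together produce an instability, even at a pure phase and even when $F$ is strictly convex.

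Let us describe the related literature. For impermeable walls, the long-time behaviour of the CHNS system is studied in \cite{Boyer,Abels,GG}, and the stability of homogeneous states is treated in \cite{Boyer}. Convergence to steady states under nonhomogeneous tangential boundary data is the subject of \cite{BBD2}. The paper \cite{BBD} admits normal components and studies optimal control on a finite time interval. Boundary stabilization of linearized channel flows is treated in \cite{Mun,KM}, and the phase-separation instability of a model with unmatched densities in \cite{JLW}.

Three earlier works are closer to our question. Dong \cite{Dong} designed open boundary conditions for two-phase computations in order to prevent uncontrolled growth of the energy. Tsori \cite{Tsori} studied the condensation of a stable mixture in an annulus under a steady flux; there a reservoir fixes the chemical potential at the boundary, so the mechanism is different. Galaktionov \cite{Gal}, working on boundary regularity, found that the decay of solutions for the operator $-\partial_y^4-\frac14y\partial_y$ on an interval with Dirichlet conditions depends on the length of the interval. We know of no earlier result showing that a control in \eqref{chns} destabilizes a concentration $c$ with $F''(c)\ge0$, and of none giving the order of the speed needed.

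\medskip
\textbf{Problem description:}
Let $\mathcal{E}_\nu$ be the set of all $\hu\in C^\infty(\overline\Omega)^2$ such that, for some pressure $\hat\pi$,
\begin{equation}\label{sns}
-\nu\Delta\hu+(\hu\cdot\nabla)\hu+\nabla\hat\pi=0,\qquad \dv\hu=0,\qquad \operatorname{supp}(\hu|_\Gamma)\subset\Gamma'.
\end{equation}
With $a=F''(c)$, the concentration equation linearized at $(\hu,c)$ is
\begin{equation}\label{lin}
\psi_t=\cL_{\hu,a}\psi:=-\Delta^2\psi+a\Delta\psi-\hu\cdot\nabla\psi,\qquad \partial_\bn\psi=\partial_\bn\Delta\psi=0\ \text{ on }\Gamma.
\end{equation}
Constants lie in the kernel of $\cL_{\hu,a}$. We want to know when the maximal growth rate
\begin{equation}\label{Lambda}
\Lambda(U,a):=\sup\big\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }\cL_{\hu,a},\ \hu\in\mathcal{E}_\nu,\ \|\hu\|_{L^\infty(\Omega)}\le U\big\}
\end{equation}
is positive, and how large it is.

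\medskip
We obtain the following results.
\begin{enumerate}
\item If $a\ge0$, then \eqref{lin} is stable for every time-independent velocity field of speed at most $\kappa_0(1+a)^{3/2}$, where $\kappa_0>0$ depends only on $\Omega$. [See Theorem \ref{stable}]
\item Given $N\ge1$, there is $\kappa_2$ such that, for $U\ge\kappa_2(1+|a|)^{3/2}$, some flow in $\mathcal{E}_\nu$ of speed at most $U$ produces $N$ distinct real eigenvalues larger than $\kappa_1U^{4/3}$. Here $\kappa_1>0$ is an absolute constant. For $a\ge0$, the exponents $3/2$ and $4/3$ are both sharp. [See Theorem \ref{unstable} and Corollary \ref{main}]
\item Let $F\in C^4$. In case (1), a concentration close to $c$ converges to a constant, provided the velocity remains close to the steady flow $\hu$. In case (2), the state $(\hu,c)$ is nonlinearly unstable, and no time-dependent control removes the instability. [See Theorem \ref{nonlinear}]
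\end{enumerate}
The threshold in (1) and (2) concerns steady flows and is expressed by the maximal speed in $\Omega$. We do not determine the best constants.

Section 2 fixes the notation and collects some known tools. Section 3 proves stability by constructing a positive invariant density for the fourth-order operator. Section 4 exhibits an unstable potential flow in the half-plane. In Section 5 we shrink this flow, attach it to $\Gamma'$, and correct it to an exact solution of \eqref{sns}. For fixed $\nu$, its Reynolds number tends to infinity as it shrinks, so the correction needs estimates that do not depend on the size of the flow. Section 6 deals with the nonlinear system.

\section{Preliminary}

\subsection{Functional Setup}
We write $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Spaces are real, and are complexified when we speak of spectra and resolvents. Let $\mathbb{G}_{\rm div}$ be the space of divergence-free $L^2$ fields tangent to $\Gamma$, let $\mathrm{P}$ be the orthogonal projection onto it, and let $\mathbf{A}$ be the Stokes operator. We denote by $A=-\Delta$ the Neumann Laplacian in $L^2(\Omega)$ and by $\lambda_1$ its first positive eigenvalue.

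We set $\bv^\perp=(-v_2,v_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl\bv=\partial_1v_2-\partial_2v_1$. For divergence-free $\bv$ and scalar $\omega$,
\begin{equation}\label{ids}
\Delta\bv=\nabla^\perp\curl\bv,\qquad (\bv\cdot\nabla)\bv=(\curl\bv)\bv^\perp+\tfrac12\nabla|\bv|^2,\qquad \curl(\omega\bv^\perp)=\bv\cdot\nabla\omega.
\end{equation}

\begin{assumption}\label{assF}
The potential $F$ belongs to $C^4(\R)$.
\end{assumption}

Until Section 6, the potential enters only through the number $a=F''(c)$.

\subsection{The Linearized Operator}
For $\bu\in L^\infty(\Omega)^2$ and $a\in\R$, the operator $\cL_{\bu,a}=-A^2-aA-\bu\cdot\nabla$, with domain $D(A^2)$, is a lower-order perturbation of $-A^2$. It has compact resolvent and generates an analytic semigroup on $L^2(\Omega)$.

\begin{definition}
We call $\cL_{\bu,a}$ \emph{stable} if $0$ is an algebraically simple eigenvalue and all other eigenvalues have negative real part. Equivalently, the semigroup decays exponentially on $L^2(\Omega)/\R$.
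\end{definition}

\begin{proposition}\label{elem}
Let $a\ge0$ and $\|\bu\|_\infty\le U$. Every eigenvalue of $\cL_{\bu,a}$ satisfies $\operatorname{Re}\lambda\le\frac12U^{4/3}$. Moreover, $\cL_{\bu,a}$ is stable if $\bu\in\mathbb{G}_{\rm div}$ or if $U\le\frac12\lambda_1^{3/2}$.
\end{proposition}

\begin{proof}
Let $\psi$ be an eigenfunction with $\|\psi\|=1$, and put $s=\|\Delta\psi\|^{1/2}$. Then $\|\nabla\psi\|\le s$, so
\[
\operatorname{Re}\lambda\le Us-s^4\le3(U/4)^{4/3}\le\tfrac12U^{4/3}.
\]
Next let $\psi_t=\cL_{\bu,a}\psi$, and let $\overline\psi$ be the mean of $\psi$. Then
\[
\frac12\frac{d}{dt}\|\psi-\overline\psi\|^2+\|\Delta\psi\|^2\le-\int_\Omega(\bu\cdot\nabla\psi)(\psi-\overline\psi).
\]
The right-hand side vanishes if $\bu\in\mathbb{G}_{\rm div}$, and it never exceeds $U\lambda_1^{-3/2}\|\Delta\psi\|^2$. Since $\|\Delta\psi\|\ge\lambda_1\|\psi-\overline\psi\|$, exponential decay follows in both cases.
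\end{proof}

\subsection{The Leray--Schauder Index}
Let $T$ be a compact linear operator on a real Banach space, with $I+T$ invertible. Then $\ind(I+T)=(-1)^n$, where $n$ is the total algebraic multiplicity of the eigenvalues of $T$ in $(-\infty,-1)$; see \cite[Chapter 2]{Deim}. We use the following standard properties.
\begin{enumerate}
\item[(I1)] The index is constant along norm-continuous paths of invertible operators of this form. It equals $1$ if $\|T\|<1$, and it is multiplicative under composition and direct sums. In finite dimensions it is the sign of the determinant.
\item[(I2)] Let $S:X\to Y$ and $T:Y\to X$ be bounded, with one of them compact. Then $I+TS$ is invertible if and only if $I+ST$ is. In that case their indices agree, and $(I+TS)^{-1}=I-T(I+ST)^{-1}S$.
\end{enumerate}

\subsection{Estimates for Second-Order Equations}
The kernel $p_t(x,y)\ge0$ of $e^{-tA}$ satisfies the classical Gaussian bound \cite{EI,Mora}
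\begin{equation}\label{heat}
p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|\le\frac{C_1}{t}\exp\Big(C_1t-\frac{|x-y|^2}{C_1t}\Big),\qquad t>0,
\end{equation}
with $C_1=C_1(\Omega)$. We also need the following consequence of the Harnack inequality.

\begin{lemma}\label{density}
Let $\bb\in L^\infty(\Omega)^2$. There is exactly one $\sigma\in H^1(\Omega)$ such that
\begin{equation}\label{fp}
\int_\Omega\sigma=1,\qquad\int_\Omega(\nabla\sigma+\sigma\bb)\cdot\nabla\xi=0\quad\text{for all }\xi\in H^1(\Omega).
\end{equation}
It is continuous and positive on $\overline\Omega$. There are $C_2>0$ and $\alpha\in(0,1)$, depending only on $\Omega$, such that for $\beta\ge\max\{1,\|\bb\|_\infty\}$,
\begin{equation}\label{harn}
\sigma(y)\le\sigma(x)\exp\big(C_2(\beta|x-y|)^\alpha+C_2\beta|x-y|\big)\qquad\text{for all }x,y\in\overline\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Existence, uniqueness and positivity almost everywhere are proved in \cite{DV}. Near $\Gamma$, flatten the boundary and reflect $\sigma$ evenly. This gives a weak solution of a uniformly elliptic equation in divergence form, with bounded measurable coefficients and drift bounded by $C\beta$.

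On balls of radius comparable to $r_0/\beta$, with $r_0=r_0(\Omega)$ small, the Harnack and H\"older estimates \cite[Theorems 8.20 and 8.22]{GT} therefore hold with constants independent of $\beta$. They give
\[
|\log\sigma(x)-\log\sigma(y)|\le C(\beta|x-y|)^\alpha\qquad\text{for }|x-y|\le r_0/\beta.
\]
Any two points $x,y$ are joined in $\overline\Omega$ by a path of length at most $C|x-y|$. Summing the local estimate along this path proves \eqref{harn}.
\end{proof}

\section{Stability Below the Critical Speed}

For second-order equations, it is classical to use a positive solution of the adjoint equation as a weight in the energy; see for instance \cite{MMP}. For \eqref{lin}, no maximum principle provides such a weight. We obtain one by writing the adjoint equation as a second-order equation whose drift depends on the unknown.

\begin{theorem}\label{stable}
There is $\kappa_0=\kappa_0(\Omega)>0$ such that $\cL_{\bu,a}$ is stable whenever $a\ge0$, $\bu\in L^\infty(\Omega)^2$ and $\|\bu\|_\infty\le\kappa_0(1+a)^{3/2}$.
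\end{theorem}

\begin{proof}
We shall choose $\delta=\delta(\Omega)\in(0,1)$ and prove stability when
\begin{equation}\label{range}
a\ge a_0:=\max\{\delta^{-2},4C_1\},\qquad\|\bu\|_\infty\le\tfrac12\delta a^{3/2}.
\end{equation}
Proposition \ref{elem} then covers $0\le a\le a_0$, if $\kappa_0$ is small enough.

Put $\beta=\delta\sqrt a\ge1$. Let $\mathcal{C}$ be the set of nonnegative $\sigma\in C(\overline\Omega)$ that have integral $1$ and satisfy \eqref{harn}. This set is nonempty and convex. Its elements are uniformly bounded above and below by positive constants, and it is compact by the Arzel\`a--Ascoli theorem.

\emph{Step 1: a pointwise resolvent estimate.} For $\sigma\in\mathcal{C}$, define
\[
\rho=a(a+A)^{-1}\sigma,\qquad\text{so that}\qquad\rho(x)=\int_0^\infty ae^{-at}\int_\Omega p_t(x,y)\sigma(y)\,dy\,dt.
\]
Let $\vartheta_0=(2C_1)^{-1/2}$. We have $\vartheta_0\sqrt a\,r\le r^2/(2C_1t)+at/4$ and $C_1\le a/4$. Hence \eqref{heat} gives
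\begin{equation}\label{wheat}
\int_\Omega\big(p_t+\sqrt t\,|\nabla_xp_t|\big)(x,y)\,e^{\vartheta_0\sqrt a|x-y|}\,dy\le Ce^{at/2}.
\end{equation}
The exponent in \eqref{harn} is at most $\vartheta(1+\sqrt a|x-y|)$, where $\vartheta=2C_2\delta^\alpha$. If $\vartheta\le\vartheta_0$, convexity of the exponential yields
\[
|\sigma(y)-\sigma(x)|\le\sigma(x)\big(e^{\vartheta(1+\sqrt a|x-y|)}-1\big)\le\frac{\vartheta}{\vartheta_0}\,\sigma(x)\,e^{\vartheta_0(1+\sqrt a|x-y|)}.
\]
Since $\int_\Omega p_t\,dy=1$ and $\int_\Omega\nabla_xp_t\,dy=0$, it follows from \eqref{wheat} that
\[
|\rho-\sigma|+a^{-1/2}|\nabla\rho|\le C\vartheta\sigma\int_0^\infty ae^{-at/2}\big(1+(at)^{-1/2}\big)\,dt\le C_3\vartheta\sigma,
\]
with $C_3=C_3(\Omega)$. We fix $\delta$ so that $\vartheta\le\vartheta_0$ and $C_3\vartheta\le\frac14$. Then
\begin{equation}\label{rho}
\tfrac34\sigma\le\rho\le\tfrac54\sigma,\qquad|\nabla\rho|^2\le\tfrac14a\rho\sigma.
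\end{equation}

\emph{Step 2: the invariant density.} By \eqref{range} and \eqref{rho}, the field $\bb=\rho\bu/(a\sigma)$ satisfies $\|\bb\|_\infty\le\beta$. So the solution $\tilde\sigma$ of \eqref{fp} with this drift belongs to $\mathcal{C}$.

The map $\sigma\mapsto\tilde\sigma$ is continuous. Indeed, if $\sigma_n\to\sigma$ in $\mathcal{C}$, the drifts converge in $L^\infty$. The images are bounded in $H^1$ and precompact in $C(\overline\Omega)$, and uniqueness in \eqref{fp} identifies their limit. Schauder's theorem gives a fixed point, for which
\begin{equation}\label{inv}
a\rho-\Delta\rho=a\sigma,\qquad\int_\Omega(a\nabla\sigma+\rho\bu)\cdot\nabla\xi=0\quad\text{for all }\xi\in H^1(\Omega).
\end{equation}
Moreover $\sigma\in H^1(\Omega)$, $\rho\in D(A)$ and $\int_\Omega\rho=1$.

\emph{Step 3: the weighted energy.} Let $\psi_t=\cL_{\bu,a}\psi$. By \eqref{inv},
\[
\frac{d}{dt}\int_\Omega\rho\psi=\int_\Omega\big(a\sigma\Delta\psi-\rho\bu\cdot\nabla\psi\big)=0.
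\]
After subtracting a constant, we may thus assume that $\int_\Omega\rho\psi=0$ for all $t$. For $t>0$ we have $\rho\psi\in D(A)$, and so
\begin{align*}
-\frac12\frac{d}{dt}\int_\Omega\rho\psi^2
&=\int_\Omega\Delta(\rho\psi)\Delta\psi-a\rho\psi\Delta\psi+\rho\psi\,\bu\cdot\nabla\psi\\
&=\int_\Omega\rho|\Delta\psi|^2+2\Delta\psi\,\nabla\rho\cdot\nabla\psi-a\sigma\psi\Delta\psi+\rho\psi\,\bu\cdot\nabla\psi\\
&=\int_\Omega\rho|\Delta\psi|^2+2\Delta\psi\,\nabla\rho\cdot\nabla\psi+a\sigma|\nabla\psi|^2.
\end{align*}
In the last line we integrated by parts and used \eqref{inv} with $\xi=\psi^2/2$. By \eqref{rho}, the last integral is at least $\frac12\int_\Omega(\rho|\Delta\psi|^2+a\sigma|\nabla\psi|^2)$. The weights are bounded above and below, so the Poincar\'e inequality gives exponential decay.
\end{proof}

\section{Linearized System in the Half-Plane}

Let $\R^2_+=\{z=(z_1,z_2):z_2>0\}$, and let $A_+$ be its Neumann Laplacian. We call a smooth function on $\overline{\R^2_+}$ rapidly decreasing if it and all its derivatives decay faster than every power of $|z|$. For a rapidly decreasing field $\V$ and $\lambda>0$, put
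\[
K_\lambda=\V\cdot\nabla(\lambda+A_+^2)^{-1}.
\]
This operator is compact on $L^2(\R^2_+)$, and $I+K_\lambda$ fails to be invertible exactly when $\lambda$ is an eigenvalue of $-A_+^2-\V\cdot\nabla$.

We isolate the part of $K_\lambda$ that diverges as $\lambda\to0$, as in Simon's treatment of weakly coupled Schr\"odinger operators \cite{Simon}. Here that part is nilpotent, and the outcome is decided at second order in the amplitude of the flow.

\begin{proposition}\label{half}
There are a rapidly decreasing harmonic function $\Psi$ and numbers $\lambda_*>0$ and $R\in(1,2]$ with the following property. For $\V=\nabla^\perp\Psi$, the operator $I+K_\lambda$ is invertible when $\lambda\in[\lambda_*/R,\lambda_*)\cup(\lambda_*,R\lambda_*]$, and its index takes opposite values on these two intervals.
\end{proposition}

\begin{proof}
Fix a real even $q\in C_c^\infty(\R\setminus\{0\})$ with $\frac1{2\pi}\int_\R|\xi|^{-3}q^2\,d\xi=1$. Integration by parts gives
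\begin{equation}\label{two}
\frac1{2\pi}\int_\R|\xi|^{-3}q\,(\xi q)'\,d\xi=2.
\end{equation}
A hat denotes the Fourier transform in $z_1$. Define $\Psi$ by $\widehat\Psi=i\operatorname{sgn}(\xi)q(\xi)e^{-|\xi|z_2}$. Then $\Psi$ is real, harmonic and rapidly decreasing, and
\[
\widehat\V=(i\xi,-|\xi|)\,q(\xi)\,e^{-|\xi|z_2}.
\]
At the end we shall multiply $\Psi$ by a small constant.

\emph{Step 1: the divergent part.} Let $f^e$ be the even extension of $f$ to $\R^2$. Then $\nabla(\lambda+A_+^2)^{-1}f=\nabla G_\lambda*f^e$, where
\[
\nabla G_\lambda(z)=-\frac1{4\pi^2}\int_{\R^2}\frac{\bk\sin(\bk\cdot z)}{\lambda+|\bk|^4}\,d\bk=-d_\lambda z+\mathbf{g}_\lambda(z),\qquad d_\lambda=\frac1{16\pi}\log\Big(1+\frac1\lambda\Big).
\]
The remainder $\mathbf{g}_\lambda$ is obtained by replacing $\sin(\bk\cdot z)$ with $\sin(\bk\cdot z)-\bk\cdot z$ on $\{|\bk|<1\}$. Since $|\sin s-s|\le s^2$, we have $|\mathbf{g}_\lambda(z)|\le C(1+|z|)^2$ uniformly in $\lambda>0$.

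Let $X=\{f:(1+|z|)^4f\in L^2(\R^2_+)\}$, so that $\int(1+|z|)^2|f|\le C\|f\|_X$. The operators $B_\lambda f=\V\cdot(\mathbf{g}_\lambda*f^e)$ are then uniformly bounded on $X$. Define $m:X\to\R^2$ and $e:\R^2\to X$ by
\[
mf=\Big(\int_{\R^2_+}f,\ \int_{\R^2_+}z_1f\Big),\qquad e(s_0,s_1)=s_0e_0+s_1e_1,\qquad e_0=2z\cdot\V,\quad e_1=-2V_1.
\]
Since $\int_{\R^2}z_2f^e=0$, we obtain
\begin{equation}\label{split}
K_\lambda=-d_\lambda\,em+B_\lambda\qquad\text{on }X.
\end{equation}
The operator $K_\lambda$ is compact from $L^2(\R^2_+)$ to $X$. In particular, $B_\lambda$ is compact on $X$. By (I2), applied to the inclusion $X\subset L^2(\R^2_+)$, we may study the invertibility and index of $I+\varepsilon K_\lambda$ in $X$.

A direct computation gives
\begin{equation}\label{ehat}
\widehat e_0=-2(\xi q)'e^{-|\xi|z_2},\qquad\widehat e_1=-2i\xi q\,e^{-|\xi|z_2}.
\end{equation}
These transforms vanish near $\xi=0$, so $me=0$. Consequently $B_\lambda e=K_\lambda e$.

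\emph{Step 2: the second-order matrix.} By \eqref{ehat}, the functions $e_j$ lie in a spectral subspace on which $A_+$ is bounded away from zero. Hence $(\lambda+A_+^2)^{-1}e_j\to\chi_j:=A_+^{-2}e_j$ in $H^1$ as $\lambda\to0$. Thus $mB_\lambda e$ converges to the matrix
\[
\mathsf{M}_{ij}=\int_{\R^2_+}z_1^{\,i}\;\V\cdot\nabla\chi_j,\qquad i,j\in\{0,1\}.
\]
In the variable $z_1$, the functions $V_2,\chi_0$ are even and $V_1,\chi_1$ are odd. So $\mathsf{M}$ is diagonal.

The function $Y(s)=\frac18(3+3s+s^2)e^{-s}$ satisfies
\[
(1-\partial_s^2)^2Y=e^{-s},\qquad Y'(0)=Y'''(0)=0,\qquad Y(0)=\frac38,\qquad\int_0^\infty Y(s)e^{-s}\,ds=\frac5{16}.
\]
Therefore $\widehat\chi_j$ is obtained from $\widehat e_j$ by replacing $e^{-|\xi|z_2}$ with $|\xi|^{-4}Y(|\xi|z_2)$. On $\{z_2=0\}$, the transforms of $\V\cdot\bn$ and $z_1\V\cdot\bn$ are $|\xi|q$ and $i\operatorname{sgn}(\xi)(\xi q)'$. The divergence theorem, Plancherel's identity and \eqref{two} now give
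\begin{align*}
\mathsf{M}_{00}&=\int_{\{z_2=0\}}(\V\cdot\bn)\chi_0=-\frac34\cdot\frac1{2\pi}\int_\R|\xi|^{-3}q(\xi q)'\,d\xi=-\frac32,\\
\mathsf{M}_{11}&=\int_{\{z_2=0\}}z_1(\V\cdot\bn)\chi_1-\int_{\R^2_+}V_1\chi_1\\
&=-\frac34\cdot\frac1{2\pi}\int_\R|\xi|^{-3}q(\xi q)'\,d\xi+\frac58\cdot\frac1{2\pi}\int_\R|\xi|^{-3}q^2\,d\xi=-\frac78.
\end{align*}

\emph{Step 3: the index.} Take $\varepsilon=d_\lambda^{-1/2}$, which tends to $0$ with $\lambda$. For small $\lambda$, the operator $I+\varepsilon B_\lambda$ is invertible with index $1$, and \eqref{split} gives
\[
I+\varepsilon K_\lambda=(I+\varepsilon B_\lambda)\big(I-\varepsilon^{-1}(I+\varepsilon B_\lambda)^{-1}em\big).
\]
By (I2), the invertibility and index of the second factor are those of the matrix
\[
I_2-\varepsilon^{-1}m(I+\varepsilon B_\lambda)^{-1}e=I_2+mB_\lambda e+O(\varepsilon),
\]
where we used $me=0$. Its determinant tends to $(1-\frac32)(1-\frac78)=-\frac1{16}$.

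Fix a small $\lambda=\lambda_0$ and replace $\Psi$ by $\varepsilon\Psi$. Then $I+K_{\lambda_0}$ is invertible with index $-1$. For large $\lambda$ the index is $1$, because $\|K_\lambda\|\le\|\V\|_\infty\lambda^{-3/4}$. The family $K_\lambda$ is analytic on $\mathbb{C}\setminus(-\infty,0]$. By the analytic Fredholm theorem, invertibility fails at only finitely many $\lambda\ge\lambda_0$. The index changes across one of these points, which we call $\lambda_*$. It remains to take $R$ close to $1$.
\end{proof}

\begin{remark}
The negative contributions to $\mathsf{M}$ are the boundary integrals containing $\V\cdot\bn$. The interior contribution $+\frac58$ is stabilizing, in agreement with Proposition \ref{elem}.
\end{remark}

\section{Construction of a Destabilizing Control}

From now on, $\Psi$, $\V$, $\lambda_*$ and $R$ are those of Proposition \ref{half}. We fix $N\ge1$ and $\nu_0>0$. In this section, constants and smallness conditions on the scale $\ell\in(0,1)$ may depend on $\Omega$, $\Gamma'$, $N$ and $\nu_0$, but not on $\nu\ge\nu_0$ or on $a$.

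\subsection{An Approximate Flow}
Choose $x_0\in\Gamma'$ and a smooth simply connected subdomain of $\Omega$ that coincides with $\Omega$ near $x_0$. Let $\Phi$ map it conformally onto $\R^2_+$, with $\Phi(x_0)=0$. Near $x_0$, this map is a smooth diffeomorphism up to the boundary \cite[Chapter 3]{Pom}. Put
\[
O_r=\Phi^{-1}\big(\{z\in\R^2_+:|z|<r\}\big).
\]
After multiplying $\Phi$ by a large constant, we may assume that $\overline{O_3}$ lies in this neighbourhood of $x_0$ and that $\overline{O_3}\cap\Gamma\subset\Gamma'$.

Pick distinct points $x_1,\dots,x_N\in\Gamma\cap\overline{O_{1/2}}$. For $1\le j\le N$ and $0\le i\le N$, set
\[
\ell_j=\ell\,R^{-(2j-1)/(8N)},\qquad Z_j(x)=\frac{\Phi(x)-\Phi(x_j)}{\ell_j|\Phi'(x_j)|},\qquad\tau_i=\lambda_*R^{i/N}\ell^{-4}.
\]
The numbers
\begin{equation}\label{lij}
\lambda_{ij}:=\tau_i\ell_j^4=\lambda_*R^{(i-j+1/2)/N}
\end{equation}
do not depend on $\ell$. They lie in $(\lambda_*,R\lambda_*]$ if $j\le i$, and in $[\lambda_*/R,\lambda_*)$ if $j>i$.

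Let $D_\ell=\{z\in\R^2_+:|z|<2\ell^{-1/2}\}$. For small $\ell$, the patches $Z_j^{-1}(D_\ell)$ are disjoint and lie in $O_{3/4}\cap B(x_j,C\ell^{1/2})$. In the coordinate $z=Z_j(x)$ we have $dx=\ell_j^2J_j(z)\,dz$, where $J_j=1+O(\ell^{1/2})$ uniformly on $D_\ell$.

Fix $\eta\in C_c^\infty(\{|z|<2\})$ with $0\le\eta\le1$ and $\eta=1$ near $\{|z|\le1\}$. Define
\[
\eta_\ell(z)=\eta(\ell^{1/2}z),\qquad\Psi_\ell(z)=\eta(2\ell^{1/2}z)\Psi(z),\qquad\W=\sum_{j=1}^N\ell_j^{-2}\,\nabla^\perp(\Psi_\ell\circ Z_j),
\]
where each summand is extended by zero outside its patch. Note that $\eta_\ell=1$ near the support of $\Psi_\ell$, and that $\nabla^\perp\Psi_\ell\to\V$ uniformly as $\ell\to0$.

The field $\W$ is smooth and divergence-free. The functions $\Psi\circ Z_j$ are harmonic, so $\varpi:=\curl\W$ consists only of terms containing derivatives of the cutoff. Since $\Psi$ is rapidly decreasing and $\ell_j\ge2^{-1/4}\ell$, we have, for small $\ell$,
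\begin{equation}\label{West}
\|\W\|_\infty\le2\|\V\|_\infty\ell^{-3},\qquad\|\varpi\|_{C^1(\overline\Omega)}=O(\ell^k)\quad\text{for every }k.
\end{equation}

\subsection{Existence of a Steady Flow}
We now correct $\W$ to an exact solution. The boundary velocity near the points $x_j$ is at our disposal. This lets us prescribe the vorticity there instead, and use the fact that $L^\infty$ bounds for the Dirichlet problem do not depend on a divergence-free drift; compare \cite{Stam,BKNR}.

\begin{proposition}\label{glue}
For all small $\ell$ and all $\nu\ge\nu_0$, there is $\bv$ with $\|\bv\|_\infty\le1$ such that $\W+\bv\in\mathcal{E}_\nu$.
\end{proposition}

\begin{proof}
We first construct an approximate right inverse, modulo gradients, of the operator
\[
\mathcal{O}\bv=-\Delta\bv+\nu^{-1}(\curl\bv)\W^\perp.
\]

\emph{Step 1: the vorticity.} Given $\ff\in L^4(\Omega)^2$, solve the Stokes problem
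\[
-\Delta\bv_1+\nabla p=\ff,\qquad\dv\bv_1=0,\qquad\bv_1|_\Gamma=0.
\]
By Stokes regularity \cite[Chapter I]{Temam}, $\|\bv_1\|_{W^{2,4}}\le C\|\ff\|_4$. Thus $\omega_1=\curl\bv_1$ satisfies $\|\omega_1\|_\infty+\|\nabla\omega_1\|_4\le C\|\ff\|_4$. Since $\dv\W=0$, there is a unique $\omega_2\in W^{2,4}\cap H_0^1$ with
\begin{equation}\label{om2}
-\Delta\omega_2+\nu^{-1}\W\cdot\nabla\omega=0,\qquad\omega:=\omega_1+\omega_2.
\end{equation}
For $k\ge\|\omega_1\|_\infty$, test \eqref{om2} with $(\omega-k)^+\in H^1_0$. The drift term vanishes, and we find
\[
\|\nabla(\omega-k)^+\|\le\|\nabla\omega_1\|_4\,|\{\omega>k\}|^{1/4}.
\]
By the embedding $H^1_0\subset L^8$, it follows that
\[
(k'-k)^8|\{\omega>k'\}|\le C\|\nabla\omega_1\|_4^8\,|\{\omega>k\}|^2\qquad\text{for }k'>k.
\]
Stampacchia's iteration \cite{Stam} gives $\omega\le\|\omega_1\|_\infty+C\|\nabla\omega_1\|_4$. The same argument applies to $-\omega$. Hence
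\begin{equation}\label{ominf}
\|\omega_2\|_\infty\le C\|\ff\|_4,
\end{equation}
with $C$ independent of $\W$ and $\nu$.

The function $\omega_2$ vanishes on $\Gamma$ and is harmonic outside the discs $B(x_j,r)$, where $r=C\ell^{1/2}$. With $d=\operatorname{diam}\Omega$, the maximum principle gives
\[
|\omega_2(x)|\le\|\omega_2\|_\infty\sum_{j=1}^N\frac{\log(d/|x-x_j|)}{\log(d/r)}\qquad\text{in }\Omega.
\]
Consequently,
\begin{equation}\label{omsmall}
\|\omega_2\|\le C|\log\ell|^{-1}\|\ff\|_4.
\end{equation}

\emph{Step 2: localization.} Let $\chi\in H^1_0$ solve $\Delta\chi=\omega_2$, and let $\zeta=\eta\circ\Phi$, extended by zero. Set
\[
\mathcal{R}\ff=\bv_1+\nabla^\perp(\zeta\chi).
\]
This field is divergence-free, and its trace is supported in $\overline{O_2}\cap\Gamma\subset\Gamma'$. By \eqref{ominf},
\begin{equation}\label{Rb}
\|\mathcal{R}\ff\|_\infty+\|\curl\mathcal{R}\ff\|_\infty\le C\|\ff\|_4.
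\end{equation}
By \eqref{ids} and \eqref{om2}, the field $-\nabla^\perp\omega_2+\nu^{-1}\omega\W^\perp$ is curl-free. It therefore equals $\nabla g$ on the simply connected set $O_3$. We normalize $g$ to have mean zero on the connected set $O'=O_2\setminus\overline{O_1}$.

Near the support of $\W$ we have $\zeta=1$, and hence $\curl\mathcal{R}\ff=\omega$. It follows that
\begin{equation}\label{param}
\mathcal{O}\mathcal{R}\ff=\ff+\nabla(\zeta g-p)+\mathcal{Q}\ff,\qquad\mathcal{Q}\ff:=-g\nabla\zeta-\big(\nabla^\perp\Delta(\zeta\chi)-\zeta\nabla^\perp\Delta\chi\big).
\end{equation}
The error $\mathcal{Q}\ff$ is supported in $\operatorname{supp}\nabla\zeta\subset\overline{O'}$. In a fixed neighbourhood of $\overline{O'}$ in $\overline\Omega$, we have
\[
\Delta\omega_2=0,\qquad\Delta\chi=\omega_2,\qquad\nabla g=-\nabla^\perp\omega_2,
\]
and $\omega_2=\chi=0$ on $\Gamma$. Local elliptic estimates bound every $C^k(\overline{O'})$ norm of $\chi$ and $g$ by $C_k\|\omega_2\|$. So $\mathcal{Q}\ff$ is smooth, and \eqref{omsmall} gives
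\begin{equation}\label{Qb}
\|\mathcal{Q}\ff\|_4\le C|\log\ell|^{-1}\|\ff\|_4.
\end{equation}

\emph{Step 3: the nonlinear equation.} By \eqref{ids} and \eqref{param}, the field $\W+\mathcal{R}\ff$ solves \eqref{sns} if
\begin{equation}\label{fix}
\ff=-\mathcal{Q}\ff+\nabla^\perp\varpi-\nu^{-1}\Big(\varpi\W^\perp+(\varpi+\curl\mathcal{R}\ff)(\mathcal{R}\ff)^\perp\Big).
\end{equation}
The maps $\mathcal{R}$ and $\mathcal{Q}$ are linear. By \eqref{West}, the right-hand side of \eqref{fix} is $O(\ell^2)$ at $\ff=0$. By \eqref{West}, \eqref{Rb} and \eqref{Qb}, its Lipschitz constant on the ball $\{\|\ff\|_4\le\ell\}$ is $O(|\log\ell|^{-1})$. For small $\ell$ it therefore has a fixed point in this ball, and $\bv=\mathcal{R}\ff$ satisfies $\|\bv\|_\infty\le C\ell\le1$.

Finally, $\mathcal{R}$ maps $W^{k,4}$ into $W^{k+2,4}$. So \eqref{fix} shows that $\ff\in W^{k,4}$ implies $\ff\in W^{k+1,4}$, and $\bv$ is smooth.
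\end{proof}

\subsection{Existence of Unstable Eigenvalues}
The next lemma transfers the index from the half-plane to $\Omega$.

\begin{lemma}\label{transfer}
There is $\delta_0>0$ such that the following holds for all small $\ell$ and all $0\le i\le N$. If $T$ is compact on $L^2(\Omega)$ and $\|T-\W\cdot\nabla(\tau_i+A^2)^{-1}\|\le\delta_0$, then $I+T$ is invertible and
\[
\ind(I+T)=\prod_{j=1}^N\ind(I+K_{\lambda_{ij}}).
\]
\end{lemma}

\begin{proof}
Define $S_j:L^2(\Omega)\to L^2(\R^2_+)$ and $E_j:L^2(\R^2_+)\to L^2(\Omega)$ by
\[
S_jf=\ell_j\,\eta_\ell\,(f\circ Z_j^{-1}),\qquad E_jf=\ell_j^{-1}(\mathbf{1}_{D_\ell}f)\circ Z_j,
\]
with extension by zero. Their norms are at most $2$ for small $\ell$. Moreover, $S_jE_j$ is multiplication by $\eta_\ell$, and $S_jE_k=0$ for $j\ne k$.

Write $\mathrm{i}$ for the imaginary unit. For real $f\in L^2(\Omega)$, let $g=(A-\mathrm{i}\sqrt{\tau_i})^{-1}f$. The spectral theorem gives
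\[
(\tau_i+A^2)^{-1}f=\tau_i^{-1/2}\operatorname{Im}g,\qquad\|g\|\le C\ell^2\|f\|,\qquad\|\nabla g\|\le C\ell\|f\|.
\]
Thus $g_j=\ell_j^{-1}g\circ Z_j^{-1}$ satisfies $\|g_j\|_{H^1(D_\ell)}\le C\|f\|$. By conformal invariance of the Dirichlet integral, for every $\xi\in H^1(\R^2_+)$,
\[
\int_{D_\ell}\nabla g_j\cdot\nabla(\eta_\ell\xi)-\mathrm{i}\sqrt{\lambda_{ij}}\int_{D_\ell}J_j\,g_j\,\eta_\ell\xi=\int_{D_\ell}J_j\,(S_jf)\,\xi.
\]
Since $|\nabla\eta_\ell|+|J_j-1|\le C\ell^{1/2}$, we may move $\eta_\ell$ from $\xi$ to $g_j$ and replace $J_j$ by $1$, with an error of at most $C\ell^{1/2}\|f\|\|\xi\|_{H^1}$. The operator $A_+-\mathrm{i}\sqrt{\lambda_{ij}}$ is an isomorphism from $H^1(\R^2_+)$ onto its dual. Therefore
\[
\big\|\eta_\ell g_j-(A_+-\mathrm{i}\sqrt{\lambda_{ij}})^{-1}S_jf\big\|_{H^1(\R^2_+)}\le C\ell^{1/2}\|f\|.
\]
On the other hand, the chain rule gives the exact formula
\[
\W\cdot\nabla(\tau_i+A^2)^{-1}f=\sum_{j=1}^NE_j\Big(J_j^{-1}\lambda_{ij}^{-1/2}\,\nabla^\perp\Psi_\ell\cdot\nabla\operatorname{Im}(\eta_\ell g_j)\Big).
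\]
Put $Sf=(S_jf)_j$, $E(f_j)_j=\sum_jE_jf_j$ and $\mathbf{K}=\bigoplus_jK_{\lambda_{ij}}$. The last two displays, together with the uniform convergence $\nabla^\perp\Psi_\ell\to\V$, show that
\begin{equation}\label{conv}
\|\W\cdot\nabla(\tau_i+A^2)^{-1}-E\mathbf{K}S\|\to0\qquad\text{as }\ell\to0.
\end{equation}
Since $\mathbf{K}$ is compact, $SE\mathbf{K}=\eta_\ell\mathbf{K}\to\mathbf{K}$ in norm. Also, $I+\mathbf{K}$ is invertible by Proposition \ref{half}. By (I1) and (I2), for small $\ell$ the operator $I+E\mathbf{K}S$ has the same index as $I+\mathbf{K}$, and its inverse is bounded uniformly in $\ell$. The lemma now follows from \eqref{conv} and (I1).
\end{proof}

\begin{theorem}[Existence of a destabilizing control]\label{unstable}
There is an absolute constant $\kappa_1>0$ with the following property. For every $N\ge1$ and $\nu_0>0$ there is $\kappa_2=\kappa_2(\Omega,\Gamma',N,\nu_0)$ such that, for all $\nu\ge\nu_0$ and $U\ge\kappa_2$, one can find $\hu\in\mathcal{E}_\nu$ satisfying:
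\begin{enumerate}
\item $\|\hu\|_\infty\le U$;
\item for every $a\in\R$ with $\kappa_2(1+|a|)^{3/2}\le U$, the operator $\cL_{\hu,a}$ has at least $N$ distinct real eigenvalues larger than $\kappa_1U^{4/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C_0=2\|\V\|_\infty+1$, $\kappa_1=\lambda_*C_0^{-4/3}$ and $\ell=(C_0/U)^{1/3}$. Then $\tau_0=\kappa_1U^{4/3}$. For the values of $a$ in (2), which include $a=0$,
\begin{equation}\label{small}
(1+|a|)\ell^2\le(C_0/\kappa_2)^{2/3}.
\end{equation}
For large $\kappa_2$, Proposition \ref{glue} provides $\hu=\W+\bv\in\mathcal{E}_\nu$, and $\|\hu\|_\infty\le C_0\ell^{-3}=U$.

By \eqref{small}, we may also assume $|a|\le\sqrt{\tau_0}$. Then $\tau+s^2+as\ge\frac12(\tau+s^2)$ for all $s\ge0$ and $\tau\ge\tau_0$. Hence
\[
T(\tau)=\hu\cdot\nabla(\tau+A^2+aA)^{-1},\qquad\tau\ge\tau_0,
\]
is a norm-continuous family of compact operators. Since $\|\nabla\psi\|=\|A^{1/2}\psi\|$, the spectral theorem gives
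\begin{align*}
\|T(\tau_i)-\W\cdot\nabla(\tau_i+A^2)^{-1}\|
&\le\|\W\|_\infty\sup_{s\ge0}\frac{2|a|s^{3/2}}{(\tau_i+s^2)^2}+\|\bv\|_\infty\sup_{s\ge0}\frac{2s^{1/2}}{\tau_i+s^2}\\
&\le C(|a|\ell^2+\ell^3).
\end{align*}
This is at most $\delta_0$ when $\kappa_2$ is large, so Lemma \ref{transfer} applies to each $T(\tau_i)$.

When we pass from $\tau_{i-1}$ to $\tau_i$, exactly one factor in the product of indices changes sign. By \eqref{lij}, it is the factor with $j=i$. So (I1) gives $\tau\in(\tau_{i-1},\tau_i)$ and a real $f\ne0$ with $f+T(\tau)f=0$. The function $\psi=(\tau+A^2+aA)^{-1}f$ satisfies $\cL_{\hu,a}\psi=\tau\psi$. We have found an eigenvalue in each of $N$ disjoint intervals above $\tau_0$.
\end{proof}

Combining Proposition \ref{elem}, Theorem \ref{stable} and Theorem \ref{unstable} with $N=1$, we obtain the answer to the problem posed in the introduction.

\begin{corollary}\label{main}
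Let $\nu>0$. There are positive constants $\kappa_0(\Omega)$ and $\kappa_2(\Omega,\Gamma',\nu)$, and an absolute constant $\kappa_1>0$, such that for every $a\ge0$ the growth rate \eqref{Lambda} satisfies
\[
\begin{aligned}
&\Lambda(U,a)=0&&\text{if }\ 0\le U\le\kappa_0(1+a)^{3/2},\\
&\kappa_1U^{4/3}\le\Lambda(U,a)\le\tfrac12U^{4/3}&&\text{if }\ U\ge\kappa_2(1+a)^{3/2}.
\end{aligned}
\]
\end{corollary}

\begin{remark}
The flow in Theorem \ref{unstable} does not depend on $a$. For $F(s)=(s^2-1)^2$, a single control therefore destabilizes all $c\in[-1,1]$, including both pure phases. If $F''$ is bounded, a single control destabilizes all constants.

In \cite{BBD}, the control passes through a localizing operator $M$, built from a cutoff that equals $1$ on an open set $\Gamma''\subset\Gamma'$. Applying the theorem with $\Gamma''$ in place of $\Gamma'$ gives a smooth control $\bh=\hu|_\Gamma$ with $M\bh=\bh$.
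\end{remark}

\begin{remark}
The instability does not require a hydrodynamic one. In the single-fluid Navier--Stokes equations, a perturbation $\bw$ of $\hu$ that vanishes on $\Gamma$ satisfies
\[
\frac12\frac d{dt}\|\bw\|^2+\nu\|\nabla\bw\|^2\le C_\Omega U\|\nabla\bw\|^2.
\]
Since $\kappa_2$ is uniform in $\nu\ge\nu_0$, the theorem includes viscosities $\nu>C_\Omega U$, for which $\hu$ is globally exponentially stable as a single-fluid flow.
\end{remark}

\section{The Nonlinear System}

By a strong solution of \eqref{chns} we mean a solution such that, on compact time intervals,
\[
\bu\in C(H^1)\cap L^2(H^2)\cap H^1(L^2),\qquad\varphi\in C(H^2)\cap L^2(H^4)\cap H^1(L^2).
\]
In parts (1) and (2) below, the control is arbitrary and may depend on time.

\begin{theorem}\label{nonlinear}
Let Assumption \ref{assF} hold. Let $\hu\in\mathcal{E}_\nu$, $c\in\R$, $a=F''(c)$ and $\cL=\cL_{\hu,a}$.
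\begin{enumerate}
\item Suppose that $\cL$ is stable. There are $\varepsilon,\gamma,C>0$ such that every strong solution on $[0,\infty)$ with $\sup_t\|\bu(t)-\hu\|_{H^1}\le\varepsilon$ and $\|\varphi(0)-c\|_{H^2}\le\varepsilon$ satisfies, for some constant $c_\infty$,
\[
|c_\infty-c|+e^{\gamma t}\|\varphi(t)-c_\infty\|_{H^2}\le C\|\varphi(0)-c\|_{H^2},\qquad t\ge0.
\]
\item Suppose that $\cL\psi_*=\lambda\psi_*$, with $\lambda>0$ and $\psi_*\ne0$ real. There is $\varepsilon>0$ such that no strong solution on $[0,\infty)$ with $\varphi(0)=c+\delta\psi_*$, $\delta\ne0$, satisfies
\[
\|\bu(t)-\hu\|_{H^1}+\|\varphi(t)-c\|_{H^2}\le\varepsilon\qquad\text{for all }t\ge0.
\]
\item Under the hypothesis of (2), the system with the steady control $\bh=\hu|_\Gamma$ has a strong solution on some interval $(-\infty,t_0]$ such that
\[
\|\bu(t)-\hu\|_{H^1}+\|\varphi(t)-c-e^{\lambda t}\psi_*\|_{H^2}=o(e^{\lambda t})\qquad\text{as }t\to-\infty.
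\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Lyapunov--Perron method and the standard estimates for analytic semigroups on spectral subspaces \cite[Sections 1.4, 1.5 and 5.1]{Henry}. Put $\bw=\bu-\hu$ and $\psi=\varphi-c$. The Neumann conditions in \eqref{chns} are equivalent to $\partial_\bn\psi=\partial_\bn\Delta\psi=0$. Hence, for any control,
\[
\psi_t=\cL\psi+\cN,\qquad\cN=-\bw\cdot\nabla\psi+\big(F''(c+\psi)-a\big)\Delta\psi+F'''(c+\psi)|\nabla\psi|^2.
\]
For $\|\psi\|_{H^2}\le1$, the Sobolev embeddings give
\begin{equation}\label{Nb}
\|\cN\|\le C\big(\|\bw\|_{H^1}+\|\psi\|_{H^2}\big)\|\nabla\psi\|_{H^1}.
\end{equation}

(1) Let $\Pi$ be the spectral projection of $\cL$ onto the constants, and put $\psi'=\psi-\Pi\psi$. For some $\gamma>0$, the operator $e^{t\cL}(I-\Pi)$ has norm at most $Ce^{-2\gamma t}$ on $D(A)$, and at most $Ct^{-1/2}e^{-2\gamma t}$ from $L^2$ to $D(A)$.

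Suppose that $\|\bw\|_{H^1}+\|\psi\|_{H^2}\le\varepsilon_1\le1$ on $[0,T]$. Duhamel's formula and \eqref{Nb} give
\[
\sup_{[0,T]}e^{\gamma t}\|\psi'\|_{H^2}\le C\|\psi(0)\|_{H^2}+C\varepsilon_1\sup_{[0,T]}e^{\gamma t}\|\psi'\|_{H^2}.
\]
Fix $\varepsilon_1$ so small that the last term can be absorbed. Then $|\frac d{dt}\Pi\psi|=|\Pi\cN|\le Ce^{-\gamma t}\|\psi(0)\|_{H^2}$. Thus $\|\psi\|_{H^2}\le C\|\psi(0)\|_{H^2}$ on $[0,T]$, with $C$ independent of $T$. If $\varepsilon$ is small compared with $\varepsilon_1$, a continuity argument extends these bounds to all times. The claim follows with $c_\infty=c+\lim_{t\to\infty}\Pi\psi(t)$.

(2) Choose $\gamma\in(0,\lambda)$ that is not the real part of an eigenvalue. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for the parts of the spectrum to the right and to the left of $\gamma$. Suppose that a solution as in the statement exists, with $\varepsilon\le1$. Since $\psi$ is bounded and $\Pi_-\psi(0)=0$,
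\[
\psi(t)=\int_0^te^{(t-s)\cL}\Pi_-\cN\,ds-\int_t^\infty e^{(t-s)\cL}\Pi_+\cN\,ds.
\]
By \eqref{Nb}, the finite number $\Theta=\sup_{t\ge0}e^{-\gamma t}\|\psi(t)\|_{H^2}$ satisfies $\Theta\le C\varepsilon\Theta$. For small $\varepsilon$ this forces $\psi=0$, which contradicts $\delta\ne0$.

(3) We have $\mu\nabla\varphi=-\Delta\psi\nabla\psi+\nabla F(\varphi)$. With the steady control, the pair $y=(\bw,\psi)$ therefore solves $y_t=\mathbb{L}y+\mathbb{B}(y)$ in $\mathbb{X}=\mathbb{G}_{\rm div}\times L^2$, where
\[
\mathbb{L}y=\big(-\nu\mathbf{A}\bw-\mathrm{P}[(\hu\cdot\nabla)\bw+(\bw\cdot\nabla)\hu],\ \cL\psi\big),\qquad
\mathbb{B}(y)=\big(-\mathrm{P}[(\bw\cdot\nabla)\bw+\Delta\psi\nabla\psi],\ \cN\big).
\]
The operator $\mathbb{L}$ has compact resolvent and generates an analytic semigroup. Its fractional power space of order $3/4$ is $\mathbb{Y}=D(\mathbf{A}^{3/4})\times D(A^{3/2})\subset H^{3/2}\times H^3$. We have $\mathbb{B}(0)=0$, and on the unit ball of $\mathbb{Y}$,
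\[
\|\mathbb{B}(y)-\mathbb{B}(\tilde y)\|_{\mathbb{X}}\le C\big(\|y\|_{\mathbb{Y}}+\|\tilde y\|_{\mathbb{Y}}\big)\|y-\tilde y\|_{\mathbb{Y}}.
\]
Choose $\gamma\in(\lambda,2\lambda)$ that is not the real part of an eigenvalue of $\mathbb{L}$, and let $\Pi_\pm$ be the corresponding projections. For $t\le0$, we look for $y(t)=\delta e^{\lambda t}(0,\psi_*)+r(t)$ with
\[
r(t)=\int_{-\infty}^te^{(t-s)\mathbb{L}}\Pi_-\mathbb{B}(y(s))\,ds-\int_t^0e^{(t-s)\mathbb{L}}\Pi_+\mathbb{B}(y(s))\,ds.
\]
Consider the ball of continuous $r$ with $\sup_{t\le0}e^{-\gamma t}\|r(t)\|_{\mathbb{Y}}\le\delta$. On this ball,
\[
\|\mathbb{B}(y(s))\|_{\mathbb{X}}\le C\delta^2e^{2\lambda s}\le C\delta^2e^{\gamma s}.
\]
So the right-hand side of the integral equation has weighted norm at most $C\delta^2$ and Lipschitz constant at most $C\delta$. For small $\delta>0$ there is a fixed point, and it gives a strong solution by parabolic regularity. A translation in time removes the factor $\delta$.
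\end{proof}

\begin{remark}
The eigenfunction $\psi_*$ is not constant, because $\lambda\ne0$. Part (3) therefore gives initial data arbitrarily close to $(\hu,c)$ that all evolve into the same state with nonconstant concentration. Part (2) shows that no boundary feedback on the velocity makes the unstable states of Theorem \ref{unstable} Lyapunov stable in $H^1\times H^2$.
\end{remark}

\end{document}
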